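# Identifying Polynomially-Mixed Causal Representations from Multi-Node Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A do-intervention freezes its targets, so the true causal variables are constant in more environments than mixtures of them are. Bing et al. (2024) turned this observation into an identifiability theorem for linear mixing and asked whether it extends to nonlinear mixing. We answer this question for all polynomial mixing functions with a polynomial left inverse. Suppose each monomial of the mixing involves at most $p$ of the $d$ latent variables, and interventions clamp unknown sets of variables to unknown baseline values. Then variance sparsity guarantees identifiability if and only if the targets form a $p$-disjunct family, a notion from group testing. The optimal number of environments is therefore exactly the minimum size of such a family, which is $O(p^2\log d)$. The result needs no bound on the degree, no rank condition on the coefficients, no parametric causal model, and no observational or paired data. For encoders and decoders of bounded degree we also allow arbitrary intervention values, and recover the linear theorem as the case of degree one.

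## 1. Introduction

Measurements rarely record the variables in which a system is best described. Causal representation learning seeks to recover these variables, often from data gathered under interventions (Schölkopf et al., 2021). Interventions on many variables at once are of particular interest, since they can make the number of environments logarithmic in the latent dimension.

Bing et al. (2024, Theorem 5) proved such a result for do-interventions on a nonparametric structural causal model (SCM). If the targets form a strongly separating system, then any injective linear transformation of the latents with, on average, no more non-constant coordinates than the latents themselves is disentangled. Lee et al. (2026) added finite-sample guarantees, still for linear mixing.

Known routes to nonlinear mixing need substantial further input. One needs linearly independent monomial coefficients, and hence an observed dimension for every monomial (Ahuja et al., 2023). Others need Gaussian latents (Buchholz et al., 2023; Xu et al., 2024), or the same unit observed before and after each intervention (Cao et al., 2026).

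We show that variance sparsity works for polynomial mixing without any of these, even with as few observed as latent dimensions. The price of nonlinearity is a stronger coverage condition on the targets, and we determine that price exactly.

Our **main contributions** are:

1. We prove identifiability for polynomial mixing of interaction order $p$ and arbitrary degree, from $p$-disjunct interventions with a common baseline (Theorem 1).
2. We prove that $p$-disjunctness is necessary for finite designs, whatever values the interventions assign (Theorem 2). This gives the optimal number of environments (Corollary 4).
3. We remove the baseline condition when degrees are bounded (Theorem 3). This theorem contains that of Bing et al. (2024).
4. We show that the baseline condition cannot simply be dropped, and that the polynomial assumption can be dropped for $p=1$ but not for $p\ge2$ (Propositions 5 and 6).

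## 2. Motivating Example

**Example 1.** Take an SCM on four variables and five environments, which set the variables in

$$\{1,2\},\quad\{1,4\},\quad\{2\},\quad\{3\},\quad\{4\}$$

to zero. These sets are strongly separating, so every linear entanglement is detected. Now consider

$$\hat{\mathbf Z}=(Z_1+Z_2Z_4,\ Z_2,\ Z_3,\ Z_4).$$

This map is quadratic and has a quadratic inverse. Whenever $Z_1$ is set to zero, so is $Z_2$ or $Z_4$. Hence $\hat{\mathbf Z}$ is as sparse as $\mathbf Z$ in every environment, although it mixes three variables.

A sixth environment with targets $\{1,3\}$ exposes the product $Z_2Z_4$. With it, each variable can be frozen while any two others vary. We will see that this property rules out every entanglement between models with pairwise interactions. This is not immediate, because the map between two such models involves an inverse, which may couple all variables and have exponentially large degree.

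## 3. Disentanglement under Polynomial Mixing

### 3.1 Problem Setting

**Notation.** We write $[d]=\{1,\dots,d\}$ and $\mathbf u_j$ for the $j$-th unit vector. Throughout, $d\ge2$ and $1\le p<d$. The *variance density* $\|\mathbf Y\|_{\rm Var}$ of a random vector is the number of its coordinates that are not almost surely constant.

**Data Generating Process.** The latents follow an acyclic SCM $Z_j:=F_j(\mathbf Z_{{\rm Pa}_j},\eta_j)$, $j\in[d]$, with independent noises. Environments are drawn from a probability measure $P_E$. Environment $e$ replaces the equations of a possibly empty target set $T^e$ by constants $Z_j:=a^e_j$. Targets and values are unknown.

The *free* variables are $S^e=[d]\setminus T^e$. The resulting vector $\mathbf Z^e$ lies in the affine subspace

$$A^e=\{\mathbf z\in\mathbb R^d: z_j=a_j^e\text{ for all }j\in T^e\}.$$

We observe the law of $\mathbf X^e=f(\mathbf Z^e)$, where $f$ is the decoder of a polynomial autoencoder.

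**Definition 1 (Polynomial autoencoder).** A polynomial autoencoder is a pair of polynomial maps, a decoder $f:\mathbb R^d\to\mathbb R^m$ and an encoder $g:\mathbb R^m\to\mathbb R^d$, with $g\circ f={\rm id}$. It has *order* at most $p$ if $f$ is a sum of maps that each depend on at most $p$ variables.

A decoder of degree $p$ has order at most $p$. The order bounds neither the degree of $f$ nor the complexity of $g$. Admissible decoders include:

- all injective linear maps, and all full-rank polynomials of Ahuja et al. (2023), for which $g$ is linear;
- for $m=d$, all compositions of invertible affine maps and additive coupling layers with polynomial shifts;
- for $m\ge 2d+1$, almost every polynomial map of a given degree and order (Lemma A.4).

**Objective.** The learner chooses a polynomial autoencoder $(\hat f,\hat g)$ of any latent dimension $\hat d$ and sets $\hat{\mathbf Z}^e=\hat g(\mathbf X^e)$.

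**Definition 2 (Sparse fit).** The pair $(\hat f,\hat g)$ is a sparse fit if $\hat f(\hat{\mathbf Z}^e)=\mathbf X^e$ almost surely for $P_E$-almost every $e$, and

$$\mathbb E_{P_E}\|\hat{\mathbf Z}^E\|_{\rm Var}\le\mathbb E_{P_E}\|\mathbf Z^E\|_{\rm Var}.\tag{1}$$

The learner need not know the right-hand side. By Lemma A.3, the sparse fits are exactly the minimizers of the left-hand side subject to reconstruction.

**Definition 3 (Causal disentanglement).** The pair $(\hat f,\hat g)$ is disentangled if there are an injection $\pi:[d]\to[\hat d]$, nonzero scalars $\lambda_i$ and a vector $\mathbf c$ such that

$$\hat g(f(\mathbf z))=\mathbf c+\sum_{i=1}^d\lambda_iz_i\mathbf u_{\pi(i)}\qquad\text{for all }\mathbf z\in\mathbb R^d .$$

This identity holds on all of $\mathbb R^d$, so it also covers the observational distribution and interventions that were never performed. It determines $d$ and, up to relabeling, the targets.

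### 3.2 Assumptions

The first assumption has a parameter $D\in\{1,2,\dots,\infty\}$.

**Assumption 1 (Non-degeneracy of level $D$).** For every $j$ and every parent value $\mathbf v$, the law of $F_j(\mathbf v,\eta_j)$ is not concentrated on a finite set of at most $D$ points.

Level one says that parents never determine their child, as in the linear theory. Any SCM with conditional densities has level $\infty$.

**Assumption 2 (Coverage of order $r$).** For every $j\in[d]$ and every $B\subseteq[d]\setminus\{j\}$ with $|B|\le r$,

$$P_E\big(j\in T^E,\ B\subseteq S^E\big)>0 .$$

Coverage holds *at a baseline* if there is one $\mathbf b\in\mathbb R^d$ such that all these probabilities remain positive when we also require $\mathbf b\in A^E$.

For $r=1$, coverage is Assumption 4 of Bing et al. (2024). In general it says that the targets form an *$r$-disjunct* family (Kautz and Singleton, 1964).

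A baseline exists whenever each variable is always clamped to the same level, as in a knockout. That level may differ between variables and is unknown to the learner. Additional environments with other values are allowed.

### 3.3 Identifiability Results

**Theorem 1 (Disentanglement under polynomial mixing).** *Let $(f,g)$ be a polynomial autoencoder of order at most $p$. Suppose non-degeneracy of level $\infty$ and coverage of order $p$ at a baseline. Then every sparse fit of order at most $p$ is disentangled.*

The idea is as follows. Sparsity forces $\hat g\circ f$ to map each $A^e$ bijectively onto an axis-parallel subspace. By intersecting environments, the same holds for every axis-parallel subspace through the baseline of dimension at most $p$. Polynomial invertibility then makes the map a rescaling on each of these subspaces, and a decoder of order $p$ is determined by its values on them.

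The coverage condition cannot be weakened. By a *finite design* we mean finitely many environments, each of positive probability.

**Theorem 2 (Necessity of coverage).** *Suppose non-degeneracy of level one. Consider a finite design with arbitrary values that fails coverage of order $p$. Then, for every injective linear $f$, there is a sparse fit of order at most $p$ that is not disentangled.*

When the encoders also have bounded degree, the intervention values can be arbitrary.

**Theorem 3 (Arbitrary intervention values).** *Let $k\ge1$ with $k^4<d$. Suppose non-degeneracy of level $k^2$ and coverage of order $k^4$. Then every sparse fit for which $\hat g\circ f$ and $g\circ\hat f$ have degree at most $k$ is disentangled.*

For decoders of degree $q$ and encoders of degree $q'$, one can take $k=qq'$. Taking $k=1$, $f(\mathbf z)=\mathbf z\mathbf L$ and $\hat f=\hat g={\rm id}_{\mathbb R^m}$ gives Theorem 5 of Bing et al. (2024), under the same coverage condition. All proofs are in Appendix A.

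## 4. Intervention Design

### 4.1 Number of Environments

A finite design *identifies order $p$* if every sparse fit of order at most $p$ is disentangled, for every polynomial autoencoder of order at most $p$ and every SCM of level $\infty$. Let $t(p,d)$ be the least number of sets in a $p$-disjunct family on $[d]$.

**Corollary 4 (Optimal number of environments).** *Over all choices of targets and values, the least number of environments that identifies order $p$ is exactly $t(p,d)$. Moreover,*

$$t(p,d)\le\min\{d,\ \lceil3(p+1)^2\ln d\rceil\}.$$

Classical bounds on $t(p,d)$ now become bounds on causal representation learning:

- Sperner's theorem gives $t(1,d)=\min\{K:\binom K{\lfloor K/2\rfloor}\ge d\}$.
- There is an absolute constant $c>0$ such that $t(p,d)\ge c\,p^2\log d/\log p$ for each $p\ge2$ and all sufficiently large $d$ (D'yachkov and Rykov, 1982; Füredi, 1996).
- Bassalygo's bound states that $t(p,d)\ge\min\{d,\binom{p+2}2\}$ (see D'yachkov and Rykov, 1982).

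Multi-node interventions thus give an exponential saving for fixed $p$, and no saving once $p\ge\sqrt{2d}$. The upper bound also shows that $O(k^8\log d)$ environments can satisfy the coverage condition of Theorem 3.

### 4.2 Choice of Values

Under linear mixing, the intervention values are irrelevant. Under quadratic mixing they can decide identifiability. We say that two environments *conflict* if they assign different values to a common target.

**Proposition 5 (Conflicting values).** *Suppose non-degeneracy of level one. Consider $K\ge2$ pairwise conflicting environments, each with at least $(K+1)^3$ free variables. Then there are a polynomial autoencoder and a sparse fit, with $m=\hat d=d$ and both decoders of degree at most two, such that in the first environment some learned variable is the sum of two distinct free latents.*

For fixed $p\ge2$ and large $d$, there are $p$-disjunct families of $O(\log d)$ pairwise intersecting target sets, each leaving at least $d/3$ variables free (Appendix A.3). If all targets are set to zero, Theorem 1 applies. If the targets of the $e$-th environment are set to the number $e$, Proposition 5 applies. The same targets can therefore succeed or fail depending on their values.

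### 4.3 Beyond Polynomials

Definitions 1 and 2 also make sense for continuous maps.

**Proposition 6 (Non-polynomial mixing).** *Suppose each $\mathbf Z^e$ has support $A^e$.*

*(a) Let the true autoencoder and a sparse fit both be continuous and of order one. Suppose coverage of order one at a baseline. Then the identity in Definition 3 holds with $\lambda_iz_i$ replaced by $\phi_i(z_i)$, for homeomorphisms $\phi_i$ of $\mathbb R$.*

*(b) Let $f={\rm id}$. Every finite design has a sparse fit whose decoder is a real-analytic diffeomorphism of order two, and whose first learned variable depends on both $z_1$ and $z_2$.*

## 5. Related Work

The closest work is Bing et al. (2024). We take the setting and the criterion (1) from it; their proof builds on Lachapelle et al. (2023a). Lee et al. (2026) recover a linear decoder by intersecting the column spaces of covariance matrices. Intersections of supports also underlie uniqueness results in dictionary learning (Hillar and Sommer, 2015). The first step in our proof of Theorem 1 is a nonlinear version of this idea. Varıcı et al. (2024) treat stochastic multi-node interventions under linear mixing, using at least $d$ interventional environments.

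Ahuja et al. (2023) reduce polynomial mixing to affine mixing when the coefficient matrix has full column rank and the latent support has interior points. In that regime, their result can be followed by the linear theorem, and the encoder need not be polynomial. For a dense decoder of degree $p$, however, the rank condition requires $m\ge\binom{d+p}p$. Theorem 1 applies to almost every decoder from $m=2d+1$ on, to some nonlinear ones at $m=d$, and to data whose latent support has no interior.

Xu et al. (2024) identify masked Gaussian latents under piecewise linear mixing. They also show that sparsity can fail for smooth mixing, and Proposition 6(b) is a version of that observation for arbitrary finite designs. Buchholz et al. (2023) allow general mixing for linear Gaussian SCMs with single-node interventions. Cao et al. (2026) allow general mixing with $\lceil\log_2(d+1)\rceil$ interventional environments, given factual and interventional observations that share their exogenous noise. We use unpaired data only.

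Decoders with restricted interactions have been studied without interventions, under conditions of sufficient nonlinearity or independence of derivatives (Lachapelle et al., 2023b; Brady et al., 2025). These works also use low order to extrapolate beyond the data. We need no such condition.

Disjunct families and their random construction come from group testing. Saulus et al. (2026) suggest disjunctness as a possible route to identifiability in a different model, for causal abstractions.

## 6. Discussion

Variance sparsity extends to polynomial mixing, and its cost is governed by the number of interacting variables. Strong separation is the first member of a hierarchy of coverage conditions. For finite designs with a common baseline, the $p$-th member is both necessary and sufficient for order $p$.

**Limitations.** The results concern noiseless population distributions. We give no efficient algorithm or experiments, and we do not address recovery of the graph.

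The lower bounds are worst-case statements, so particular decoders may be identified from fewer environments. The bounds on $t(p,d)$ quoted above differ by a factor of order $\log p$.

Theorem 1 also needs the learned encoder to be polynomial. If $f={\rm id}$ and all interventions assign zero, the bijective decoder $(y_1(1+y_2^2),y_2,\dots,y_d)$ and its rational inverse satisfy (1) but are entangled.

**Outlook.** For large $d$, the least order of coverage for which Theorem 3 holds lies between $k$ and $k^4$ (Appendix A.3). We leave its value open. Another open question is whether several baselines can replace polynomial invertibility when the degree is bounded.

## Appendix A. Proofs

Throughout, we write

$$h=\hat g\circ f:\mathbb R^d\to\mathbb R^{\hat d},\qquad \tilde h=g\circ\hat f:\mathbb R^{\hat d}\to\mathbb R^d.$$

Let $\hat S^e$ be the set of $j$ for which $h_j$ is non-constant on $A^e$. Let $\hat A^e\subseteq\mathbb R^{\hat d}$ be the subspace on which every coordinate $j\notin\hat S^e$ equals the constant value of $h_j$ on $A^e$. Then $h(A^e)\subseteq\hat A^e$.

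### A.1 Auxiliary Lemmata

**Lemma A.1 (Polynomials do not vanish by accident).** *Under non-degeneracy of level $D$, a polynomial $Q$ of degree at most $D$ with $Q(\mathbf Z^e)=0$ almost surely vanishes on $A^e$. In particular, $\|\mathbf Z^e\|_{\rm Var}=|S^e|$.*

*Proof.* Order the variables topologically. We show that a nonzero polynomial of degree at most $D$ in the free variables is nonzero with positive probability. We use induction on the last variable $z_j$ that occurs in it, the case of constants being clear.

The leading coefficient in $z_j$ is a nonzero polynomial in earlier free variables. By induction it is nonzero with positive probability. Condition on values of $Z_1^e,\dots,Z^e_{j-1}$ for which this happens. The polynomial then has finitely many roots in $z_j$, at most $D$ of them. Since $\eta_j$ is independent of the earlier variables, Assumption 1 shows that $Z_j^e$ avoids these roots with positive probability. ∎

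The next lemma collects standard facts about polynomial automorphisms.

**Lemma A.2 (Rigidity).** *Let $\varphi:\mathbb R^s\to\mathbb R^t$ and $\psi:\mathbb R^t\to\mathbb R^s$ be polynomial maps with $\psi\circ\varphi={\rm id}$. Then $t\ge s$. If $t=s$, then:*

*(i) $\varphi\circ\psi={\rm id}$;*

*(ii) any component $\varphi_j$ that is constant on a hyperplane $\{x_i=a\}$ has the form $\lambda x_i+c$ with $\lambda\neq0$.*

*Proof.* By the chain rule, $D\varphi$ has rank $s$ everywhere, so $t\ge s$. If $t=s$, the image of $\varphi$ is open. The polynomial identity $\varphi\circ\psi={\rm id}$ holds on this image, and hence everywhere.

For (ii), write $\varphi_j-\gamma=(x_i-a)\rho$ with a constant $\gamma$ and a polynomial $\rho$. Substituting $\mathbf x=\psi(\mathbf y)$ gives

$$y_j-\gamma=(\psi_i(\mathbf y)-a)\,\rho(\psi(\mathbf y)).$$

The first factor is non-constant because $\psi_i\circ\varphi=x_i$. Degrees add, so $\rho\circ\psi$ is a nonzero constant. Hence so is $\rho=\rho\circ\psi\circ\varphi$. ∎

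**Lemma A.3 (Sparse fits match subspaces).** *Suppose non-degeneracy of a level at least $\deg h$ and at least $\deg(\tilde h\circ h)$. In every reconstructed environment, $\|\hat{\mathbf Z}^e\|_{\rm Var}=|\hat S^e|\ge|S^e|$. For a sparse fit and almost every $e$, equality holds, and $h:A^e\to\hat A^e$ and $\tilde h:\hat A^e\to A^e$ are mutually inverse bijections.*

*Proof.* Lemma A.1 gives $\|\hat{\mathbf Z}^e\|_{\rm Var}=|\hat S^e|$. Reconstruction gives $\tilde h(h(\mathbf Z^e))=g(\mathbf X^e)=\mathbf Z^e$ almost surely. By Lemma A.1 again, $\tilde h\circ h={\rm id}$ on $A^e$.

Parametrize $A^e$ and $\hat A^e$ by their free coordinates. Apply Lemma A.2 with $\varphi=h|_{A^e}$ and with $\psi$ the $S^e$-components of $\tilde h|_{\hat A^e}$. This gives $|\hat S^e|\ge|S^e|$, and (1) forces equality for almost every $e$. For such $e$, part (i) shows that $h(A^e)=\hat A^e$. The identity $\tilde h\circ h={\rm id}$ on $A^e$ then identifies $\tilde h$ as the inverse. ∎

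When considering a sparse fit, we discard the null set of environments in which reconstruction or this conclusion fails. Doing so preserves Assumption 2.

The last lemma is the classical generic projection argument. It serves only to describe the model class.

**Lemma A.4 (Generic decoders are admissible).** *Let $\mu(\mathbf z)$ be a vector of $N$ monomials that includes $z_1,\dots,z_d$, and let $m\ge2d+1$. For almost every $\mathbf G\in\mathbb R^{m\times N}$, the map $f=\mathbf G\mu$ has a polynomial left inverse.*

*Proof.* Let $\Sigma\subseteq\mathbb P^{N-1}(\mathbb C)$ be the Zariski closure of the directions $\mu(\mathbf z)-\mu(\mathbf z')$, for $\mathbf z\ne\mathbf z'$ in $\mathbb C^d$. It has dimension at most $2d$. The matrices whose kernel meets $\Sigma$ thus form an algebraic set of dimension at most $2d+m(N-1)<mN$. Its real points have measure zero.

For any other $\mathbf G$, compactness of $\Sigma$ gives a $\kappa>0$ with

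$$\|f(\mathbf z)-f(\mathbf z')\|\ge\kappa\|\mu(\mathbf z)-\mu(\mathbf z')\|\ge\kappa\|\mathbf z-\mathbf z'\|\quad\text{on }\mathbb C^d.$$

So $f$ is injective, has injective differential, and is proper, hence finite. A finite injective morphism with injective differential is an isomorphism onto its closed image (Harris, 1992, Theorem 14.9). Each $z_i$ is therefore a complex polynomial in the components of $f$. Taking real parts of the coefficients gives $g$. ∎

### A.2 Proof of Theorem 1

Translating either latent space preserves the order, so we may assume $\mathbf b=\mathbf 0$ and $h(\mathbf 0)=\mathbf 0$. We use only environments with $\mathbf 0\in A^e$.

In either latent space, write $V(B)={\rm span}\{\mathbf u_i:i\in B\}$. Then $A^e=V(S^e)$ and $\hat A^e=V(\hat S^e)$. Reconstruction and Lemma A.1 give

$$\hat f\circ h=f\quad\text{on each }A^e.\tag{2}$$

**Step 1: Small coordinate subspaces are matched.** For $|B|\le p$, let $\mathcal E_B$ be the set of these environments with $B\subseteq S^e$. Since $p<d$, coverage at the baseline shows that $\mathcal E_B$ is nonempty and that

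$$\bigcap_{e\in\mathcal E_B}S^e=B.$$

Put $\hat B=\bigcap_{e\in\mathcal E_B}\hat S^e$. By Lemma A.3,

$$h(V(B))\subseteq\bigcap_{e\in\mathcal E_B}\hat A^e=V(\hat B),\qquad \tilde h(V(\hat B))\subseteq\bigcap_{e\in\mathcal E_B}A^e=V(B),$$

and the two restrictions are mutually inverse. Lemma A.2, applied in both directions, gives $|\hat B|=|B|$.

For $B=\{i\}$, write $\hat B=\{\pi(i)\}$. The map $\pi$ is injective, because $\tilde h$ sends axis $\pi(i)$ onto axis $i$. For general $B$, the space $V(\hat B)$ contains $h(V(\{i\}))=V(\{\pi(i)\})$ for each $i\in B$. Comparing sizes gives $\hat B=\pi(B)$.

**Step 2: On these subspaces, $h$ is a rescaling.** Let $i\in B$ and $|B|\le p$. Step 1, applied to $B\setminus\{i\}$, shows that $h_{\pi(i)}$ vanishes on the hyperplane $\{z_i=0\}$ of $V(B)$. Apply Lemma A.2(ii) to $h:V(B)\to V(\pi(B))$. It gives $h_{\pi(i)}=\lambda z_i$ on $V(B)$, with $\lambda\ne0$.

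Restriction to axis $i$ shows that $\lambda=\lambda_i$ does not depend on $B$. Define

$$\iota(\mathbf z)=\sum_{i=1}^d\lambda_iz_i\mathbf u_{\pi(i)}.$$

Then $h=\iota$ on every $V(B)$ with $|B|\le p$.

**Step 3: Extension to all of $\mathbb R^d$.** Every monomial of $\hat f\circ\iota-f$ involves at most $p$ variables. By (2) and Step 2, this polynomial map vanishes on every $V(B)$ with $|B|\le p$. Restriction to $V(B)$ retains exactly the monomials whose variables lie in $B$, so all coefficients vanish.

Therefore $f=\hat f\circ\iota$, and $h=\hat g\circ\hat f\circ\iota=\iota$. ∎

### A.3 Proofs of Theorem 2 and Corollary 4

*Proof of Theorem 2.* There are $j$ and $B\not\ni j$, with $|B|\le p$, such that every target set containing $j$ meets $B$. Enlarging $B$ if necessary, we may assume that it is nonempty. Define

$$q_i(t)=t\prod_{e:\,i\in T^e}(t-a_i^e),\qquad Q(\mathbf z)=\prod_{i\in B}q_i(z_i),\qquad \tau(\mathbf z)=\mathbf z+Q(\mathbf z)\mathbf u_j .$$

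Since $Q$ does not involve $z_j$, we have $\tau^{-1}(\mathbf z)=\mathbf z-Q(\mathbf z)\mathbf u_j$.

Let $g$ be a linear left inverse of $f$. The pair $\hat f=f\circ\tau^{-1}$, $\hat g=\tau\circ g$ is a polynomial autoencoder of order at most $p$. It reconstructs all the data, and $h=\tau$.

If $j\in T^e$, then $Q$ vanishes on $A^e$. Hence $\tau_i$ is constant on $A^e$ for every $i\in T^e$, and (1) holds. But $\tau_j$ depends on at least two variables. ∎

If all values are zero, we can take $q_i(t)=t$, so that $\tau$ and $\tau^{-1}$ have degree at most $p$. Coverage of order $k$ is therefore necessary for the conclusion of Theorem 3 to hold for all values.

*Proof of Corollary 4.* Theorem 2 shows that at least $t(p,d)$ environments are needed. Theorem 1 shows that this many suffice, by taking a smallest $p$-disjunct family and setting all targets to zero. The singletons give $t(p,d)\le d$.

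For the other bound we recall the standard random construction. Take $K=\lceil3(p+1)^2\ln d\rceil$ sets, and put each index into each set independently with probability $1/(p+1)$. It suffices to consider pairs $(j,B)$ with $j\notin B$ and $|B|=p$. A given set contains $j$ and misses $B$ with probability

$$\frac1{p+1}\Big(\frac p{p+1}\Big)^p\ge\frac1{2.72\,(p+1)}.$$

There are at most $d^{p+1}$ such pairs. Coverage therefore fails with probability at most

$$d^{p+1}\exp\!\Big(-\frac K{2.72\,(p+1)}\Big)\le d^{-(p+1)/10}<1.\qquad∎$$

For fixed $p$, two given sets are disjoint with probability exponentially small in $d$. By Hoeffding's inequality, the same is true of the event that a given set has more than $2d/3$ elements. A union bound yields the families used in Section 4.2.

### A.4 Proof of Theorem 3

Let $R=k^4$ and $n=k^2-1$. A *top monomial* of a nonzero polynomial is a monomial of maximal total degree that occurs in it. We use the following observation repeatedly.

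> $(*)$ If all variables of some top monomial of $Q$ are free in $e$, then $Q|_{A^e}$ is nonzero and has the same degree as $Q$.

Indeed, after the targets are fixed, only multiples of that monomial can contribute to its coefficient, and no proper multiple occurs in $Q$.

Since $R<d$, coverage places every set of at most $R$ indices inside some $S^e$. By $(*)$, a polynomial of degree at most $R$ that vanishes on every $A^e$ is zero. Likewise, one that is constant on each $A^e$ is constant.

**Step 1: Jacobian identities.** The map $\tilde h\circ h-{\rm id}$ has degree at most $k^2$. It vanishes on every $A^e$ by Lemma A.3, so it is zero. Put $M_{ij}=(\partial_j\tilde h_i)\circ h$. The chain rule gives

$$\sum_{j=1}^{\hat d}M_{ij}\,\partial_ih_j=1\qquad\text{for every }i\in[d].\tag{3}$$

For $l\ne i$ and any $j$, the product $M_{ij}\,\partial_lh_j$ has degree at most $k(k-1)+(k-1)=n$. Moreover,

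$$M_{ij}\,\partial_lh_j=0\text{ on }A^e\qquad\text{whenever }i\in T^e\text{ and }l\in S^e.\tag{4}$$

To see this, suppose first that $j\notin\hat S^e$. Then $h_j$ is constant on $A^e$, so $\partial_lh_j=0$ there. If instead $j\in\hat S^e$, we use that $\tilde h_i=a_i^e$ on $\hat A^e$ by Lemma A.3. Then $\partial_j\tilde h_i=0$ on $\hat A^e$, so $M_{ij}=0$ on $A^e$.

**Step 2: From environments to a hyperplane.** Fix $i$. We claim that there is a hyperplane $H=\{z_i=a\}$ with the following property. For every $l\ne i$, any polynomial $P$ of degree at most $n$ that vanishes on all $A^e$ with $i\in T^e$ and $l\in S^e$ also vanishes on $H$.

Call a value $a$ *rich* if, for every $B\subseteq[d]\setminus\{i\}$ with $|B|\le n+1$, some environment sets $Z_i$ to $a$ and leaves $B$ free.

*Case 1: some value $a$ is rich.* Take $H=\{z_i=a\}$ and suppose $P|_H\ne0$. Let $B$ consist of $l$ and the variables of a top monomial of $P|_H$. Richness gives an $e$ with $i\in T^e$, $A^e\subseteq H$ and $B\subseteq S^e$. By $(*)$, $P$ does not vanish on $A^e$, a contradiction.

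*Case 2: no value is rich.* For each $a$ there is then a set $B_a\not\ni i$, of size at most $n+1$, that meets the targets of every environment setting $Z_i$ to $a$. We show that $P=0$, so that any $a$ will do.

Suppose otherwise, and write $P=\sum_\alpha c_\alpha(z_i)\mathbf z_{-i}^\alpha$. Choose $\alpha$ of maximal degree $r$ among those with $c_\alpha\neq0$. Then $c_\alpha$ has at most $n-r$ roots. The set

$$B=\{l\}\cup{\rm supp}(\alpha)\cup\bigcup_{a:\,c_\alpha(a)=0}B_a$$

does not contain $i$, and

$$|B|\le1+r+(n-r)(n+1)\le1+n(n+1)\le R.$$

Coverage gives an $e$ with $i\in T^e$ and $B\subseteq S^e$. By the choice of the sets $B_a$, the value $a_i^e$ is not a root of $c_\alpha$. Hence $\mathbf z_{-i}^\alpha$ is a top monomial of $P|_{z_i=a_i^e}$. By $(*)$, $P$ does not vanish on $A^e$. This contradiction proves the claim.

**Step 3: One learned coordinate for each latent.** Restrict (3) to $H$. There is an index $j=\pi(i)$ for which neither $M_{ij}|_H$ nor $\partial_ih_j$ is the zero polynomial.

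By (4) and Step 2, $(M_{ij}\,\partial_lh_j)|_H=0$ for all $l\ne i$. Polynomials on $H$ have no zero divisors, so $\partial_lh_j|_H=0$ for all $l\neq i$. Thus $h_j$ equals a constant $\gamma$ on $H$, and

$$h_j-\gamma=(z_i-a)\rho\quad\text{for a polynomial }\rho\neq0 .$$

In particular, every top monomial of $h_j$ contains $z_i$. Choose an $e$ in which all variables of one such monomial are free, so that $i\in S^e$. By $(*)$, the restriction $h_j|_{A^e}$ has degree $\deg h_j\ge1$, so $j\in\hat S^e$.

This restriction is constant on the hyperplane $A^e\cap H$ of $A^e$. By Lemmas A.3 and A.2(ii), it has degree one. Hence $\rho$ is constant, and

$$h_{\pi(i)}=\lambda_iz_i+c_i\quad\text{with }\lambda_i\ne0.$$

This formula also shows that $\pi$ is injective.

**Step 4: The remaining coordinates.** We have $\pi(S^e)\subseteq\hat S^e$, and the two sets have equal size by Lemma A.3. Every $h_j$ with $j\notin\pi([d])$ is therefore constant on each $A^e$. Its degree is at most $k\le R$, so it is constant. ∎

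### A.5 Proof of Proposition 5

We store a product of high degree in spare coordinates, one factor at a time. This device is familiar from degree reduction (Valiant, 1979; Bass et al., 1982). The additional difficulty here is that each environment may use only its own free coordinates for storage.

**Indicators of environments.** Label the environments $1,\dots,K$. For each pair $\{e,e'\}$, choose an index $c$ on which they conflict, and put

$$\ell_{e,e'}(\mathbf z)=\frac{z_c-a_c^{e'}}{a_c^e-a_c^{e'}},\qquad\chi_e=\prod_{e'\ne e}\ell_{e,e'},\qquad\chi_0=1-\sum_{e=1}^K\chi_e .$$

On $A^e$ we have $\chi_e=1$, while all the other $\chi$'s, including $\chi_0$, vanish. Let $C$ consist of the chosen indices and an index $c_0\in S^1$.

Let $N=2+K(K-1)$. Form a column vector $\mathbf v(\mathbf z_C)\in\mathbb R^N$ by listing $1$, then $z_{c_0}$, and then the $K-1$ successive partial products of each of $\chi_1,\dots,\chi_K$. Let $r(e)$ be the position of $\chi_e$ in this list.

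Each entry after the first is an affine function of $\mathbf z_C$ times an earlier entry. Hence

$$\mathbf W\mathbf v=\mathbf u_1$$

for a unit lower triangular matrix $\mathbf W$ whose entries are affine in $\mathbf z_C$.

**The true decoder.** We have $|C|+(K+1)N\le(K+1)^3$. We can therefore greedily choose disjoint index sets $I_0,\dots,I_K$ of size $N$, all disjoint from $C$, with $I_0\subseteq S^1$ and $I_e\subseteq S^e$ for $e\ge1$.

Write $\mathbf y^e=\mathbf z_{I_e}$ and $\mathbf s=\sum_{e=0}^K\mathbf y^e$. Let $f$ fix all other coordinates and act by

$$\mathbf y^0\mapsto\mathbf W\mathbf s,\qquad\mathbf y^e\mapsto\mathbf W\mathbf y^e-s_{r(e)}\mathbf u_1\quad(e\ge1).$$

This map has degree at most two. The matrix $\mathbf W^{-1}$ is polynomial in $\mathbf z_C$. From the output we can thus recover $\mathbf s$, then each $\mathbf y^e$ with $e\ge1$, and then $\mathbf y^0$, all polynomially. So $f$ has a polynomial inverse.

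**The entangled fit.** Let $\tau$ add $\chi_e\mathbf v$ to $\mathbf y^e$ for $e=0,\dots,K$, and fix the other coordinates. Then $\mathbf s$ increases by $\mathbf v$, so $\mathbf W\mathbf s$ increases by $\mathbf u_1$. Each other output block changes by $\chi_e\mathbf u_1-v_{r(e)}\mathbf u_1=\mathbf 0$. Hence $f\circ\tau=f+\mathbf w$ for a constant vector $\mathbf w$.

Put $\hat f=f-\mathbf w$ and $\hat g=\hat f^{-1}$. This pair reconstructs the data, and $h=\tau$. On $A^e$, the map $\tau$ changes only coordinates in $I_e\subseteq S^e$, so (1) holds. On $A^1$, it adds $z_{c_0}$ to the second coordinate of the block $I_1$. ∎

### A.6 Proof of Proposition 6

(a) By continuity and full support, $\|\hat{\mathbf Z}^e\|_{\rm Var}=|\hat S^e|$. For the same reason, $\hat f\circ h=f$ and $\tilde h\circ h={\rm id}$ hold on $A^e$ in every reconstructed environment.

We use invariance of domain: a continuous injection $\mathbb R^s\to\mathbb R^t$ requires $t\ge s$, and is open if $t=s$. Together with (1), this shows that $|\hat S^e|=|S^e|$ and that $h(A^e)$ is open in $\hat A^e$, for almost every $e$. The image is also closed, since

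$$h(A^e)=\{\mathbf y\in\hat A^e:\ \tilde h(\mathbf y)\in A^e,\ h(\tilde h(\mathbf y))=\mathbf y\}.$$

So $h(A^e)=\hat A^e$, and the conclusion of Lemma A.3 holds.

Translate so that $\mathbf b=\mathbf 0$ and $h(\mathbf 0)=\mathbf 0$. Step 1 of Appendix A.2 now applies with $p=1$, using invariance of domain in place of Lemma A.2. It gives an injection $\pi$ and homeomorphisms $\phi_i$ with $h(t\mathbf u_i)=\phi_i(t)\mathbf u_{\pi(i)}$.

Put $\iota(\mathbf z)=\sum_i\phi_i(z_i)\mathbf u_{\pi(i)}$. The map $\Delta=\hat f\circ\iota-f$ has order one and vanishes on every axis. Hence

$$\Delta(\mathbf z)=\sum_i\Delta(z_i\mathbf u_i)-(d-1)\Delta(\mathbf 0)=\mathbf 0.$$

Applying $\hat g$ to $f=\hat f\circ\iota$ gives $h=\iota$.

(b) Take $q_1$ from Appendix A.3 and put $\epsilon(t)=\delta\,q_1(t)\exp(-t^2)$, with $\delta>0$ so small that $|\epsilon'|\le1/2$. Define

$$\hat f(\mathbf y)=\mathbf y+\epsilon(y_1)\sin(y_2)\,\mathbf u_1 .$$

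Since $\partial_1\hat f_1\in[1/2,3/2]$, this is a real-analytic diffeomorphism of order two. It changes only the first coordinate, and it fixes $A^e$ pointwise whenever $1\in T^e$. Thus $(\hat f,\hat f^{-1})$ is a sparse fit.

The first component of $\hat f^{-1}$ is strictly increasing in $z_1$. It also depends on $z_2$, since otherwise $\hat f_1$ would not depend on $y_2$. ∎
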